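# A short convergence proof for a family of conjugate gradient projection methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem of Feng, Sun and Wang for their conjugate gradient projection methods. The mapping is assumed continuous on $R^n$, the solution set nonempty, and the pseudo-monotonicity condition (2.1) satisfied. The proof applies the termination property of the line search at an accumulation point. It needs no case distinction and no analysis of vanishing step sizes or rejected trial points. The iterates converge to a solution if the problem is unconstrained or the final projection of each iteration is onto a subset of the feasible set. The algorithm as originally printed omits the feasible set. For it we show that every accumulation point is a zero of the mapping, and that the limit can be infeasible.

**MSC:** 65H10; 65K05; 90C30

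**Keywords:** nonlinear equations; conjugate gradient method; projection method; line search; global convergence

## 1 Introduction

Let $F:R^n\to R^n$ be continuous and let $C\subseteq R^n$ be nonempty, closed and convex. We are concerned with the problem

$$F(x)=0,\qquad x\in C. \tag{1.1}$$

Such systems arise, for example, from equilibrium models and sparse signal recovery.

Many methods for (1.1) rest on the hyperplane projection scheme of Solodov and Svaiter [1]. A line search produces a hyperplane that separates the current point from the solutions, and the point is then projected onto it. The directions in [1] are of Newton type. Zhang and Zhou [2] used spectral gradient directions instead, and Feng, Sun and Wang [3] used a family of conjugate gradient directions. The main result of [3] is convergence of the whole sequence without Lipschitz continuity of $F$. General frameworks for such methods appear in [4, 5].

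The usual proof follows the pattern of [1]. Write $d_k$ for the direction and $\alpha_k$ for the step size. One first proves that $\alpha_k\|d_k\|\to0$. If the residuals stay away from zero, so do the directions, and hence $\alpha_k\to0$. One then passes to the limit in the inequality satisfied by the last rejected trial step. This is the argument of [3]. The shortest versions we know are those of Jin, Wang and Deng [6, Lemma 4.2 and Theorem 4.1] and Hamiss, Alshahrani and Syed [7, Lemma 9 and Theorem 1], for closely related algorithms.

In this paper we show that this chain can be dropped. Every analysis has to check that the line search terminates, and we use that same fact once more at an accumulation point. If the point is not a zero of $F$, one fixed trial step passes the test there strictly, and therefore also at nearby iterates. The projection steps then cannot tend to zero, although the distance estimate forces them to.

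The ingredients are classical. The distance estimate and its use to obtain convergence of the whole sequence come from [1]. Excluding an accumulation point by showing uniform progress near it is the principle behind Polak's algorithm models [8]. To our recollection, Sun [9] also uses step-size bounds on compact sets of non-solutions for projection equations. Our contribution is only the shorter proof that this principle gives here, together with a correction concerning the set $C$.

Section 2 states the method and proves the theorem under continuity, solvability and condition (2.1). Section 3 gives the example that makes the correction necessary and compares the proofs. Section 4 concludes.

## 2 Algorithm and convergence analysis

Let $S$ be the solution set of (1.1). As in [3], where nonemptiness is tacit, we assume that $S\neq\emptyset$ and

$$\langle F(y),y-x^*\rangle\ge0\qquad\text{for all } y\in R^n,\ x^*\in S. \tag{2.1}$$

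Every monotone or pseudo-monotone mapping satisfies (2.1).

We use one standard property of the projection $P_K$ onto a nonempty closed convex set $K$:

$$\|P_K(u)-v\|^2\le\|u-v\|^2-\|u-P_K(u)\|^2\qquad\text{for all } u\in R^n,\ v\in K. \tag{2.2}$$

It follows by expanding $\|u-v\|^2$ and using $\langle u-P_K(u),v-P_K(u)\rangle\le0$.

**Algorithm 2.1**

*Step 0.* Choose $x_0\in R^n$, $\rho\in(0,1)$ and $\sigma,t,\beta>0$. Put $k=0$.

*Step 1.* Stop if $F(x_k)=0$.

*Step 2.* Put $d_0=-F(x_0)$ and, for $k\ge1$,

$$d_k=-F(x_k)+\beta_k\left(d_{k-1}-\frac{\langle F(x_k),d_{k-1}\rangle}{\|F(x_k)\|^2}F(x_k)\right), \tag{2.3}$$

where $\beta_k$ is any number with $|\beta_k|\,\|d_{k-1}\|\le t\|F(x_k)\|$.

*Step 3.* Let $\alpha_k$ be the largest of the trial steps $a\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ such that

$$-\langle F(x_k+ad_k),d_k\rangle\ge\sigma a\|d_k\|^2. \tag{2.4}$$

Put $y_k=x_k+\alpha_kd_k$ and $H_k=\{x:\langle F(y_k),x-y_k\rangle\le0\}$.

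*Step 4.* With a closed convex set $D_k\supseteq S$, compute

$$z_k=x_k-\frac{\langle F(y_k),x_k-y_k\rangle}{\|F(y_k)\|^2}F(y_k),\qquad x_{k+1}=P_{D_k}(z_k). \tag{2.5}$$

Increase $k$ by one and return to Step 1.

Condition (2.1) says that $S\subseteq H_k$, so each of $H_k$, $C\cap H_k$ and $C$ is an admissible $D_k$. The algorithm displayed in [3] has $D_k=H_k$, while the conclusion of that paper describes $D_k=C\cap H_k$. We treat these choices together.

The vector in parentheses in (2.3) is the component of $d_{k-1}$ orthogonal to $F(x_k)$, so its norm is at most $\|d_{k-1}\|$. Hence, for all $k\ge0$,

$$\langle F(x_k),d_k\rangle=-\|F(x_k)\|^2,\qquad \|d_k\|\le(1+t)\|F(x_k)\|. \tag{2.6}$$

The following lemma shows that Step 3 terminates.

**Lemma 2.1** *If $F$ is continuous and $\langle F(x),d\rangle<0$, then some trial step $a=\beta\rho^m$ satisfies*

$$-\langle F(x+ad),d\rangle>\sigma a\|d\|^2. \tag{2.7}$$

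*Proof* As $m\to\infty$, the left side tends to $-\langle F(x),d\rangle>0$ and the right side tends to $0$. □

Since $d_k\ne0$ by (2.6), the test (2.4) gives $\langle F(y_k),x_k-y_k\rangle\ge\sigma\alpha_k^2\|d_k\|^2>0$. Thus $F(y_k)\neq0$ and $x_k\notin H_k$. So Step 4 is well defined, and (2.5) is the usual formula for $z_k=P_{H_k}(x_k)$. It also gives

$$\langle F(y_k),x_k-z_k\rangle=\langle F(y_k),x_k-y_k\rangle\ge\sigma\alpha_k^2\|d_k\|^2. \tag{2.8}$$

If the algorithm stops, it has found a zero of $F$. It remains to treat infinite runs.

**Theorem 2.1** *Suppose that $F$ is continuous, $S\ne\emptyset$ and (2.1) holds. Let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1. Then $\{x_k\}$ is bounded and all its accumulation points are zeros of $F$. If one of them lies in $C$, the whole sequence converges to it.*

*In particular, $\{x_k\}$ converges to a solution of (1.1) if $C=R^n$, or more generally if $D_k\subseteq C$ for all $k$.*

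*Proof* Every $x^*\in S$ lies in $D_k$ and in $H_k$, so two applications of (2.2) give

$$\|x_{k+1}-x^*\|^2\le\|z_k-x^*\|^2\le\|x_k-x^*\|^2-\|x_k-z_k\|^2. \tag{2.9}$$

Hence $\{x_k\}$ is bounded and $x_k-z_k\to0$. By (2.6), continuity and $\alpha_k\le\beta$, the sequences $\{d_k\}$ and $\{y_k\}$ are bounded too.

Let $\bar x$ be an accumulation point, and take a subsequence along which $(x_k,d_k,y_k)\to(\bar x,\bar d,\bar y)$. Suppose that $F(\bar x)\ne0$. Then $\langle F(\bar x),\bar d\rangle=-\|F(\bar x)\|^2<0$ by (2.6), so $\bar d\neq0$ and Lemma 2.1 gives a trial step $a$ satisfying (2.7) at $(\bar x,\bar d)$. By continuity, this same $a$ passes the test (2.4) for all large $k$ in the subsequence, so $\alpha_k\ge a$ for these $k$. Taking limits in (2.8) yields

$$0=\langle F(\bar y),0\rangle\ge\sigma a^2\|\bar d\|^2>0,$$

which is impossible. Thus $F(\bar x)=0$.

If $\bar x\in C$, we may take $x^*=\bar x$ in (2.9). Then $\|x_k-\bar x\|$ is nonincreasing and tends to $0$ along a subsequence, so $x_k\to\bar x$. Finally, if every $D_k\subseteq C$, then $x_k\in C$ for $k\ge1$, and $\bar x\in C$ because $C$ is closed. □

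**Remark 2.1** Step 1 in [3] uses the test $\|F(x_k)\|<\epsilon$ with $\epsilon>0$. By Theorem 2.1, this test is met after finitely many iterations.

**Remark 2.2** The proof uses the directions only through (2.6). It therefore applies to any directions with $\langle F(x_k),d_k\rangle\le-c_1\|F(x_k)\|^2$ and $\|d_k\|\le c_2\|F(x_k)\|$, where $c_1,c_2>0$ are constants.

## 3 An example and a comparison

Theorem 2.1 of [3] asserts convergence to a solution of (1.1) with no condition on $C$. With $D_k=H_k$, however, the iteration never uses $C$, and that literal statement is false.

**Example 3.1** Take $n=1$, $F(x)=\max\{x,0\}$ and $C=(-\infty,-1]$. Then $F$ is continuous and monotone, and $S=C$. Let $x_0=1$, $\beta=\sigma=1/2$ and $D_k=H_k$.

In one dimension, (2.3) reduces to $d_k=-F(x_k)$. If $x_k>0$, the first trial step is accepted, since (2.4) reads $x_k^2/2\ge x_k^2/4$. Therefore $x_{k+1}=z_k=y_k=x_k/2$, and $x_k=2^{-k}\to0\notin C$.

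Theorem 2.1 above recovers the assertion of [3] in every case where it is true, because having an accumulation point in $C$ is necessary for convergence to a solution. In particular, it covers the displayed algorithm when $C=R^n$ or when all zeros of $F$ lie in $C$. It also covers the version with $D_k=C\cap H_k$ for arbitrary $C$. If (2.1) holds at every zero of $F$, as it does for pseudo-monotone mappings, then applying the theorem with $R^n$ in place of $C$ shows that the displayed algorithm always converges to a zero of $F$.

Table 1 compares the steps of the proof with those of the closest earlier arguments. All of them also use termination of the line search, a distance estimate and a convergent subsequence.

**Table 1** Steps used in the convergence proofs

| Step | [3] | [6], [7] | Here |
|---|---|---|---|
| Fourth-power estimate giving $\alpha_k\Vert d_k\Vert\to0$ | yes | yes | no |
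| Lower bound for $\Vert d_k\Vert$ in terms of $\Vert F(x_k)\Vert$ | yes | yes | no |
| Two cases according to $\liminf\Vert d_k\Vert$ | yes | no | no |
| Deduction that $\alpha_k\to0$ | yes | yes | no |
| Limit in the rejected test at $\alpha_k/\rho$ | yes | yes | no |
| Termination lemma reused at the limit point | no | no | yes |

This comparison is limited to the proofs in [3, 6, 7]. We have not examined the full proofs in [4, 5].

## 4 Conclusion

For a continuous mapping with $S\ne\emptyset$ that satisfies (2.1), the convergence analysis of the methods in [3] reduces to the projection inequality and the termination of the line search. These show that every accumulation point is a zero of $F$. The whole sequence converges to a solution when $C=R^n$ or the final projection keeps the iterates in $C$. Example 3.1 shows that some such provision is needed.
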